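# A Short Proof of the Error Bound for Purest Quantum State Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the least noisy of several quantum sources leads to the task of finding the purest of $K$ unknown $d$-dimensional states from $N$ copies. Yu, Chen, Wu, Xie and Li gave a single-copy algorithm with error probability at most $\binom K2\exp(-\Omega(\sqrt c\,NH_1/(d\log K)))$. Here $c>1/d^2$ is a lower bound on the purity gaps and $H_1$ is a gap parameter. Their proof imports a variance estimate that is obtained by expanding fourth moments of the Haar measure. We give a short, self-contained proof for the same algorithm and the whole range of $c$, with explicit constants. One observation replaces the expansion: restricting a state to a subspace increases neither its trace nor its Frobenius norm. As a supplement, we derive their lower bound for a fixed two-outcome POVM from a two-point argument, which shows that the worst-case error in that model decays at most polynomially in $N$.

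## 1 Introduction

A noisy device that should prepare a pure state prepares a mixed one instead. The purity $\mathrm{Tr}(\rho^2)$ of its output is therefore a natural figure by which to compare devices. Without quantum memory, the comparison has to be made by measuring one copy at a time. Yu, Chen, Wu, Xie and Li [YCW+25] formalized this task as *purest quantum state identification* (PQSI). The purpose of this paper is to prove their main theorem as simply as possible.

**Problem Model.** We use their fixed-budget setting.

**Problem 1.1** (PQSI with incoherent measurement). A learner has access to unknown $n$-qubit states $\rho_1,\dots,\rho_K$, exactly one of which has the largest purity. It may measure $N$ copies in total, one at a time, choosing each state and each POVM in the light of earlier outcomes. It then names a state. Let $e_N$ be the probability that this state is not the purest.

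Write $d=2^n$. Let $\rho_{(i)}$ be the state of rank $i$ in decreasing order of purity, and put $\Delta_{(i)}=\mathrm{Tr}(\rho_{(1)}^2)-\mathrm{Tr}(\rho_{(i)}^2)$ and $H_1=\min_{i\ge2}\Delta_{(i)}/i$.

**Upper Bound.** The algorithm IM-PQSI of [YCW+25] measures blocks of copies in Haar-random bases and counts pairs of equal outcomes, called collisions. It repeatedly discards the state with the fewest collisions.

**Theorem 1.2** ([YCW+25]; informal version of Theorem 4.1). *If $\Delta_{(2)}\ge c>1/d^2$, then IM-PQSI with blocks of size $\lceil1/\sqrt c\,\rceil$ satisfies*
$$e_N\le\binom K2\exp\left(-\Omega\left(\frac{\sqrt c\,NH_1}{d\log K}\right)\right).$$

The hard step is to bound the variance of the collision count. Even disjoint pairs of outcomes are dependent, because they share a basis. Earlier arguments compute this dependence and then exhibit a cancellation.

We use an inequality instead. Let $\mu$ be the probability that two outcomes collide. *Whatever one basis vector is, the conditional probability of a collision on the other basis vectors is at most $(1+1/d)\mu$.* This is just the formula for $\mu$, applied in dimension $d-1$. Since the bound does not depend on the conditioning vector, no mixed moment has to be computed. The complete proof consists of Lemma A.1 and Appendices B.1–B.2, and it uses only elementary probability.

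**Lower Bound.** Yu et al. also prove a lower bound $\exp(-O(NH_1/d))$ for learners that use one random two-outcome POVM throughout. We obtain it from a stronger statement, whose proof is not needed for Theorem 1.2.

**Theorem 1.3** (Informal version of Theorem 5.2). *For every such learner and every list of purities, there are states with those purities for which $e_N=\Omega\big((1+N\Delta_{(2)}/d)^{-1/2}\big)$.*

**Structure of the paper.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the algorithm and the main theorem. Sections 5 and 6 treat the lower bound and coherent measurement, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

**Quantum learning and testing.** Estimating purity from random measurements goes back to van Enk and Beenakker [vEB12]. For the variance of the collision count, Yu et al. refer to Lemma 16 of Anshu, Landau and Liu [ALL22]. That lemma is proved in Appendix C of [ALL22] from trace formulas for the second, third and fourth Haar moments. Lee and Wadhwa [LW26, Lemmas 3.3–3.5] give a recent direct treatment. They separate the fluctuation of the outcomes from that of the basis, and compute the terms exactly from $d$, $\mathrm{Tr}(\rho^2)$, $\mathrm{Tr}(\rho^3)$ and $\mathrm{Tr}(\rho^4)$.

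These are the two closest arguments. In particular, the idea of exposing one basis vector and drawing another from its orthogonal complement is already in [ALL22]. Our contribution is to bound the resulting conditional expectation by a constant. We need neither the trace formulas of orders three and four nor the separation into two sources of variance. The estimate in [LW26] is sharper near the maximally mixed state, but the present theorem does not need that precision.

The fixed-confidence version of PQSI is studied in [LLT+26] and [Sen26]. The bounds in [LLT+26] have the optimal $\sqrt d$ dependence on the dimension. They use the estimators of [ALL22, GHYZ24] as subroutines, and so rely on the same kind of variance calculation.

**Classical best arm identification.** The elimination schedule and its union bound are due to Audibert, Bubeck and Munos [ABM10]. Like Yu et al., we combine them with a Bernstein-type inequality, whose textbook proof we include. Sorting covariances by the overlap of two pairs is Hoeffding's method for U-statistics [Hoe48]. The cap in Corollary 4.2 is a form of the truncation used for heavy-tailed bandits [BCL13].

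For the lower bound we keep the hard states of [YCW+25]. Their proof invokes the $K$-armed lower bound of [ABM10]. Ours compares only two orderings and uses two classical facts about convex bodies.

## 3 Preliminaries and Notations

| Notation | Description |
|---|---|
| $d=2^n\ge2$ | dimension |
| $K\ge2$, $N$ | number of states, total number of copies |
| $m$ | number of copies in a block |
| $\rho_{(i)}$, $\Delta_{(i)}$ | state of rank $i$, and its purity gap |
| $H_1$, $H_2$ | $\min_{i\ge2}\Delta_{(i)}/i$ and $\min_{i\ge2}\Delta_{(i)}^2/i$ |
| $\overline{\log}K$ | $\frac12+\sum_{i=2}^K\frac1i$, which is at least $1$ |

**Quantum State.** A state is a positive semidefinite $d\times d$ matrix $\rho$ of trace one. Its purity $\mathrm{Tr}(\rho^2)$ is the sum of the squared moduli of its entries in any orthonormal basis, and lies in $[1/d,1]$.

**Quantum Measurement.** A POVM is a family of positive semidefinite matrices $M_a$ that sum to $I$. It returns $a$ with probability $\mathrm{Tr}(M_a\rho)$. Measuring in an orthonormal basis $u_1,\dots,u_d$ returns $a$ with probability $\langle u_a|\rho|u_a\rangle$.

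In a Haar-random basis, each $u_a$ is a uniform unit vector. By unitary invariance, given $u_a$, every other basis vector is a uniform unit vector in $u_a^\perp$.

## 4 Algorithm for PQSI with incoherent measurement

The *score* of a block of outcomes $x_1,\dots,x_m$ is the fraction of pairs that collide:
$$g=\binom m2^{-1}\sum_{s<t}\mathbf 1\{x_s=x_t\}.$$
The statistic $\tilde g$ of [YCW+25] equals $\frac{m-1}{m}g$, so the two lead to identical decisions.

> **Algorithm 1** (IM-PQSI [YCW+25]).
>
> Put $T_0=0$, and for $1\le k<K$ put
> $$N_k=\left\lceil\frac{N-K}{(K+1-k)\,\overline{\log}K}\right\rceil,\qquad T_k=\lfloor N_k/m\rfloor .$$
> Draw independent Haar-random bases, indexed by $j=1,2,\dots$. Initially all states are active. In phase $k=1,\dots,K-1$:
>
> 1. For each active $\rho$ and each $T_{k-1}<j\le T_k$, measure $m$ copies of $\rho$ in basis $j$ and record the score $g(\rho,j)$.
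> 2. Discard an active state with the smallest average $T_k^{-1}\sum_{j\le T_k}g(\rho,j)$, breaking ties arbitrarily.
>
> Return the remaining state.

The algorithm uses at most $N_1+\dots+N_{K-1}+N_{K-1}\le N$ copies. Its averages are defined only when $N_1\ge m$, which we assume throughout.

**Theorem 4.1.** *For every $2\le m\le d$, Algorithm 1 satisfies*
$$e_N\le\binom K2\exp\left(-\frac{N\min\{H_1,m^2H_2\}}{2^{14}\,m\,d\;\overline{\log}K}\right).\tag{1}$$
*In particular:*

*(a) If $\Delta_{(2)}\ge c>1/d^2$ and $m=\lceil1/\sqrt c\,\rceil$, then*
$$e_N\le\binom K2\exp\left(-\frac{\sqrt c\,NH_1}{2^{15}\,d\;\overline{\log}K}\right).$$

*(b) If $m=d$, then for arbitrary gaps*
$$e_N\le\binom K2\exp\left(-\frac{N\min\{H_1/d^2,H_2\}}{2^{14}\;\overline{\log}K}\right).$$

Part (a) is the main theorem of [YCW+25], their Theorem 4.1. Part (b) is their Lemma 4.2.

*Proof Sketch.* The mean score is $\mu=(1+\mathrm{Tr}\rho^2)/(d+1)$. Any $\ell$ given outcomes all coincide with probability at most $\ell!/d^{\ell-1}$. Restricting $\rho$ to the complement of one basis vector gives
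$$\mathbb P(x_1=x_2\ne x_3=x_4)\le(1+1/d)\mu^2 .$$
These bounds cover every way in which two pairs can both collide, and they give $\mathrm{Var}(g)\le60/(m^2d)$. A Chernoff bound and a union bound finish the argument. The details are in Appendices B.1 and B.2. ∎

The informal statement in [YCW+25] treats $c$ as a constant and omits the factor $\sqrt c$. For gaps of at least $1/d$, a small change to the algorithm removes that factor.

**Corollary 4.2.** *Let $\Delta_{(2)}\ge c\ge1/d$. Run Algorithm 1 with $m=\lceil\sqrt{d/c}\,\rceil$, replacing each score $g$ by $\min\{g,62/d\}$. Then*
$$e_N\le\binom K2\exp\left(-\frac{\sqrt c\,NH_1}{2^{17}\sqrt d\;\overline{\log}K}\right)\le\binom K2\exp\left(-\frac{NH_1}{2^{17}\,d\;\overline{\log}K}\right).$$

Appendix B.3 proves this. It also shows that no algorithm attains the last bound when the gaps are much smaller than $1/d$.

## 5 Lower bound for PQSI with incoherent measurement

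**Definition 5.1** ([YCW+25], after [GHYZ24]). A learner *uses a randomly fixed two-outcome POVM* if it draws $\{M,I-M\}$ from some distribution at the start and applies that POVM to every copy. It may still choose the states adaptively.

**Theorem 5.2.** *Let $1\ge z_1>z_2\ge\dots\ge z_K\ge1/d$. For every $N$ and every learner as in Definition 5.1, there are states with these purities, in some order, for which*
$$e_N\ge\frac1{576\sqrt{1+N\Delta_{(2)}/d}}.$$

*Proof Sketch.* Let every state be a mixture of $I/d$ and one common random pure state $\psi$. With probability at least of the stated order, $\langle\psi|M|\psi\rangle$ is so close to $\mathrm{Tr}(M)/d$ that $N$ measurements cannot detect an exchange of the two purest states. The details are in Appendix C. ∎

This implies Theorem 5.6 of [YCW+25], without its hypothesis $\mathrm{Tr}(M)>16$. To see this, put $x=NH_1/d$.

- That theorem asks for one hard set of states. Every attainable value of $H_1$ is attained by the gaps $\Delta_{(i)}=iH_1$ for $i\ge2$. For these gaps and every $N$, we get $e_N\ge(1+2x)^{-1/2}/576\ge e^{-x}/576$. Some constant prefactor is necessary, since for $K=2$ a blind guess has error $1/2$.
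- For an arbitrary list of purities, $\Delta_{(2)}\le KH_1$ and $1+Kx\le Ke^x$. Hence $e_N\ge e^{-x/2}/(576\sqrt K)$, which is at least $e^{-11x}$ once $x\ge\ln K$.

## 6 PQSI with coherent measurement

The coherent bound of [YCW+25] already has a short proof, and we claim no simplification of it. Up to the constant, it also follows from Lemma B.2. Take $m=2$ and let the score indicate whether the SWAP test accepts, which happens with probability $(1+\mathrm{Tr}\rho^2)/2$. The lemma, with $b=1$, $v=1/4$ and $\delta_i=\Delta_{(i)}/2$, gives
$$e_N\le\binom K2\exp\left(-\frac{NH_2}{192\;\overline{\log}K}\right).$$

## 7 Conclusion and Outlook

The guarantee for IM-PQSI follows from the moments of a single random vector, used in dimensions $d$ and $d-1$. For every fixed list of purities, its error decays exponentially in $N$. Theorem 5.2 shows that no learner with a fixed two-outcome POVM can guarantee this. Lower bounds in that model therefore do not determine the best fixed-budget exponent for general incoherent measurements, a question we leave open.

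## A Auxiliary tools

### A.1 Moments of one random vector

**Lemma A.1.** *Let $\rho$ be a state of purity $z$, and let $u$ be a uniform unit vector in an $r$-dimensional subspace $W\subseteq\mathbb C^d$. Then*
$$\mathbb E\langle u|\rho|u\rangle^2\le\frac{1+z}{r(r+1)},\qquad\mathbb E\langle u|\rho|u\rangle^\ell\le\frac{\ell!}{r^\ell}\quad(\ell=1,2,\dots).$$
*The first bound is an equality when $r=d$.*

*Proof.* Let $\lambda_1,\dots,\lambda_r\ge0$ be the eigenvalues of the compression of $\rho$ to $W$. In a suitable basis this compression is a principal submatrix of $\rho$. Hence $\sum\lambda_i\le1$ and $\sum\lambda_i^2\le z$, with equality when $r=d$.

Use the standard representation $u=\gamma/\|\gamma\|$, where $\gamma$ is a standard complex Gaussian vector in $W$. The squared moduli $\xi_i$ of its coordinates in the eigenbasis are independent exponential variables of mean one. Their sum $\|\gamma\|^2$ is Gamma distributed and independent of $u$. Therefore
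$$r(r+1)\cdots(r+\ell-1)\;\mathbb E\langle u|\rho|u\rangle^\ell=\mathbb E\Big(\sum_i\lambda_i\xi_i\Big)^\ell .$$
For $\ell=2$, the right side equals $(\sum\lambda_i)^2+\sum\lambda_i^2$. For every $\ell$, it is at most $\mathbb E\xi_1^\ell=\ell!$ by the triangle inequality in $L^\ell$. ∎

### A.2 Two facts for lower bounds

Neither fact is used in the upper bounds.

**Fact A.2** (Brunn, see [Gar02]; Grünbaum [Grü60]). *Let $X$ be a nonconstant affine function of a uniform point in a convex body. Then $X$ has a unimodal density, and $\mathbb P(X\ge\mathbb EX)\ge1/e$.*

**Fact A.3** (Two-point bound). *An adaptive algorithm draws $N$ samples from $K$ Bernoulli sources. Suppose that the parameter vectors $\theta,\theta'\in(0,1)^K$ have different correct answers, and that $(\theta_i-\theta_i')^2\le\kappa\,\theta_i'(1-\theta_i')$ for all $i$. Then the average of the two error probabilities is at least $\frac14e^{-N\kappa}$.*

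Fact A.3 combines the Bretagnolle–Huber inequality and the chain rule [LS20, Theorem 14.2 and Lemma 15.1] with the bound $\mathrm{KL}\le\chi^2$.

## B Proof of the upper bound

### B.1 Mean and variance of the score

**Lemma B.1.** *Measure $m$ copies of a state of purity $z$ in one Haar-random basis, where $2\le m\le d$. Then*
$$\mu:=\mathbb Eg=\frac{1+z}{d+1},\qquad\mathrm{Var}(g)\le\frac{60}{m^2d}.$$

*Proof.* Given the basis, the outcomes are independent with probabilities $p_a=\langle u_a|\rho|u_a\rangle$. Lemma A.1 with $W=\mathbb C^d$ gives
$$\mu=\sum_a\mathbb Ep_a^2=\frac{1+z}{d+1}\le\frac2d,\qquad\mathbb P(x_1=\dots=x_\ell)=\sum_a\mathbb Ep_a^\ell\le\frac{\ell!}{d^{\ell-1}}.\tag{2}$$
The same lemma with $W=u_a^\perp$ gives
$$\mathbb E\Big[\sum_{a'\ne a}p_{a'}^2\;\Big|\;u_a\Big]\le(d-1)\,\frac{1+z}{(d-1)d}=\Big(1+\frac1d\Big)\mu .$$
Multiply by $p_a^2$, which depends only on $u_a$. Taking expectations and summing over $a$ yields
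$$\mathbb P(x_1=x_2\ne x_3=x_4)\le\Big(1+\frac1d\Big)\mu^2\le\mu^2+\frac4{d^3}.\tag{3}$$

The variance of $g$ is the average of $\mathbb P(A\text{ and }B\text{ both collide})-\mu^2$ over all two-element sets $A,B\subseteq\{1,\dots,m\}$. If $A$ and $B$ intersect and both collide, all their outcomes coincide. If they are disjoint, the event in (3) is the only other possibility. So (2) and (3) give the following bounds.

| Size of $A\cup B$ | Fraction of the terms | Bound on each term |
|---|---|---|
| $2$ | $\frac{2}{m(m-1)}\le\frac4{m^2}$ | $2/d$ |
| $3$ | $\frac{4(m-2)}{m(m-1)}\le\frac4m$ | $6/d^2$ |
| $4$ | at most $1$ | $24/d^3+4/d^3$ |

Since $m\le d$,
$$\mathrm{Var}(g)\le\frac8{m^2d}+\frac{24}{md^2}+\frac{28}{d^3}\le\frac{60}{m^2d}.\qquad∎$$

### B.2 Proof of Theorem 4.1

We state the standard elimination argument for general scores, so that it can be reused. Regard the scores of all states as generated in advance, including those the algorithm never reads. The score vectors $(g(\rho_1,j),\dots,g(\rho_K,j))$ are then independent and identically distributed in $j$. Their coordinates need not be independent.

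**Lemma B.2.** *Run Algorithm 1 with $m\ge2$ and any i.i.d. score vectors whose coordinates lie in $[0,b]$ and have variance at most $v$. Suppose that, for each $i\ge2$, the mean score of $\rho_{(1)}$ exceeds that of $\rho_{(i)}$ by at least $\delta_i>0$. Then*
$$e_N\le\binom K2\exp\left(-\frac N{16\,m\;\overline{\log}K}\;\min_{i\ge2}\frac{\delta_i^2}{i\,(4v+b\delta_i)}\right).$$

*Proof.* Fix $i\ge2$, and put $D_{ij}=g(\rho_{(1)},j)-g(\rho_{(i)},j)$ and $\delta=\mathbb ED_{ij}\ge\delta_i$. Then $|D_{ij}|\le b$ and $\mathbb ED_{ij}^2\le4v+\delta^2\le4v+b\delta$. Take $\lambda=\delta/(2(4v+b\delta))$, which is at most $1/(2b)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have
$$\mathbb Ee^{-\lambda D_{ij}}\le1-\lambda\delta/2\le e^{-\lambda\delta/2}.$$
The quantity $\lambda\delta$ increases with $\delta$. Markov's inequality and independence in $j$ therefore give
$$\mathbb P\Big(\sum_{j\le T_k}D_{ij}\le0\Big)\le\exp\left(-\frac{T_k\,\delta_i^2}{4(4v+b\delta_i)}\right).\tag{4}$$

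In phase $k$ there are $K+1-k$ active states, so one of them has rank $i\ge K+1-k$. If $\rho_{(1)}$ is discarded in that phase, the event in (4) occurs for such an $i$. There are $\binom K2$ pairs $(k,i)$ with $1\le k<K$ and $K+1-k\le i\le K$.

Finally, $N_1\ge m\ge2$ implies $N-K>K$, and hence $N-K\ge N/2$. Also $N_k\ge m$, so each of these pairs satisfies
$$T_k\ge\frac{N_k}{2m}\ge\frac N{4\,m\,i\;\overline{\log}K}.$$
Summing (4) over the pairs proves the lemma. ∎

*Proof of Theorem 4.1.* By Lemma B.1, we may apply Lemma B.2 with $b=1$, $v=60/(m^2d)$ and $\delta_i=\Delta_{(i)}/(2d)$. Then
$$\frac{\delta_i^2}{4v+b\delta_i}=\frac{\Delta_{(i)}^2}{d\,(960/m^2+2\Delta_{(i)})}\ge\frac{\min\{\Delta_{(i)},\,m^2\Delta_{(i)}^2\}}{2^{10}\,d},$$
which proves (1).

In case (a) we have $1/d^2<c<1$, so $2\le m\le d$ and $m\le2/\sqrt c$. Moreover $m^2H_2\ge m^2cH_1\ge H_1$. Substituting into (1) gives (a). Part (b) is (1) with $m=d$. ∎

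### B.3 Proof of Corollary 4.2

Here $2\le m\le d$, and Lemma B.1 gives $\mathrm{Var}(g)\le v:=60c/d^2$. Capping at $b=62/d$ is a $1$-Lipschitz map, so it does not increase the variance. We have $(y-t)_+\le y^2/(4t)$ for $t>0$, and $b-\mu\ge60/d$. Capping therefore lowers each mean by
$$\mathbb E(g-b)_+\le\frac{\mathrm{Var}(g)}{4(b-\mu)}\le\frac c{4d}.$$
So Lemma B.2 applies with $\delta_i=\Delta_{(i)}/(4d)$. Since $4v+b\delta_i\le256\,\Delta_{(i)}/d^2$, we get $\delta_i^2/(4v+b\delta_i)\ge\Delta_{(i)}/2^{12}$. The two bounds follow from $m\le2\sqrt{d/c}$ and $c\ge1/d$. ∎

**Remark.** A condition on the gaps is necessary. Take $K=2$ and the states $\mathrm{diag}(\frac34\pm t,\frac14\mp t,0,\dots,0)$ with $0<t\le1/8$, so that $H_1=t$. Each copy can be prepared from one Bernoulli sample. By Fact A.3, every algorithm has error at least $\frac14e^{-O(Nt^2)}$ on one of the two orderings. When $t\ll1/d$, this rules out an exponent $\Omega(NH_1/d)$ with an absolute constant.

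## C Proof of the lower bound

**Lemma C.1.** *Let $X$ be as in Fact A.2, with $\mathbb EX=0$ and $\mathbb EX^2\le s^2$ for some $s>0$. Then $\mathbb P(|X|\le2\varepsilon s)\ge\varepsilon/9$ for $0<\varepsilon\le1$.*

*Proof.* After replacing $X$ by $-X$ if necessary, its density is nonincreasing on $[0,\infty)$. Fact A.2 and Chebyshev's inequality then give
$$\mathbb P(0\le X\le2\varepsilon s)\ge\varepsilon\,\mathbb P(0\le X\le2s)\ge\varepsilon\Big(\frac1e-\frac14\Big)\ge\frac\varepsilon9.\qquad∎$$

*Proof of Theorem 5.2.* Let $\psi$ be a uniform unit vector. As in [YCW+25], put
$$\alpha_i=\sqrt{\frac{dz_i-1}{d-1}},\qquad\tau_i=\alpha_i|\psi\rangle\langle\psi|+(1-\alpha_i)\frac Id .$$
Then $\tau_i$ has purity $z_i$. With $\Delta=z_1-z_2$, we have $(\alpha_1-\alpha_2)^2\le\alpha_1^2-\alpha_2^2\le2\Delta$.

Present the list $\tau_1,\dots,\tau_K$, with its first two entries exchanged with probability $1/2$. It suffices to bound the average error on this random instance, since some fixed instance then has at least that error.

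Condition on the learner's POVM, labelled so that $q=\mathrm{Tr}(M)/d\le1/2$. Measuring $\tau_i$ gives a Bernoulli variable with parameter
$$\theta_i=q+\alpha_iX,\qquad X=\langle\psi|M|\psi\rangle-q .$$
If $M$ is a multiple of $I$, then $X=0$ and the error is at least $1/2$. Assume from now on that it is not.

The squared moduli of the coordinates of $\psi$ in an eigenbasis of $M$ form a uniform point of a simplex. The variable $X$ is a nonconstant affine function of this point and has mean zero. Lemma A.1, applied to $M/\mathrm{Tr}(M)$, gives
$$\mathbb EX^2\le s^2,\qquad s:=\sqrt{\mathrm{Tr}(M^2)}\big/d.$$
Since $0\preceq M\preceq I$, we have $s\le q$ and $s^2\le q/d$.

Set $\varepsilon=\frac18(1+N\Delta/d)^{-1/2}$. By Lemma C.1, $|X|\le2\varepsilon s$ with probability at least $\varepsilon/9$. Fix such a $\psi$. Then $|X|\le q/4$, so every $\theta_i$ lies in $[3q/4,5/8]$ and satisfies $\theta_i(1-\theta_i)\ge q/4$. Moreover,
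$$\frac{(\theta_1-\theta_2)^2}{q/4}\le\frac{2\Delta\cdot4\varepsilon^2q/d}{q/4}=\frac{32\,\varepsilon^2\Delta}{d}\le\frac1{2N}.$$
By Fact A.3, the error averaged over the two orderings is at least $\frac14e^{-1/2}>\frac18$. Averaging over $\psi$ and the POVM gives an error of at least
$$\frac\varepsilon{72}=\frac1{576\sqrt{1+N\Delta/d}}.\qquad∎$$
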